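# Signal recovery below discontinuous BBP transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Baik–Ben Arous–Péché (BBP) threshold is often the true limit for recovering a rank-one signal from a noisy matrix. We prove that, in orthogonally invariant noise, this is never so for a discontinuous BBP transition and a non-Gaussian signal. Recovery then remains possible at a finite distance below the threshold, even at infinite size. This is the extreme case of a sharp criterion. Suppose that the noise density vanishes as $(\lambda_+-\lambda)^{a-1}$. All signals whose first non-Gaussian moment has order $s$ can be recovered below the threshold if $a>2s/(s+1)$, and this statement fails if $a\le 2s/(s+1)$. For $a>2$ we also give a polynomial-time algorithm that retains the critical overlap down to a distance $N^{-\theta}$ from the threshold, where $\theta=(s-2)/(2s(a-1))$, up to an arbitrarily small loss in the exponent. This region is polynomially wider than the $N^{-1/a}$ window of the leading eigenvector. A lower bound for low-degree polynomials gives the same exponent $\theta$.

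## I. Introduction

A basic question of high-dimensional inference is whether spectral methods stop working only when the information runs out. For a rank-one signal in a random matrix, the leading eigenvector becomes informative at the BBP threshold [1,2]. In Gaussian Wigner noise no estimator has a lower threshold, for Gaussian signals, for $\pm1$ signals and for many others [3,4]. The known exceptions are far from Gaussian, such as sufficiently sparse or skewed signals [4,5].

Bocchi, Biroli, Cammarota and Ricci-Tersenghi [6] recently developed the theory of *discontinuous* BBP transitions. If the noise density vanishes as $(\lambda_+-\lambda)^{a-1}$ with $a>2$, the overlap jumps at the threshold. They argue that the leading eigenvector stays informative in a pre-critical window of width $N^{-1/a}$. In that picture, recovery below the threshold is a finite-size effect.

Here we show that it persists at infinite size. Near the threshold, the signal has a large component in the span of a small fraction of the eigenvectors. No single one of them need be informative, but a non-Gaussian direction can be located inside their span. Let $s$ be the order of the first non-Gaussian moment of the signal. We prove that this mechanism beats the BBP threshold whenever

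$$\boxed{\,a>\frac{2s}{s+1}\,}\tag{1}$$

and that the condition cannot be weakened. The square-root edge $a=3/2$ is the marginal case for $s=3$. The value $a=2$, beyond which the transition is discontinuous, is the limit $s\to\infty$.

We then ask how much of this gain is available in polynomial time. For $a=3$, the exponent simulated in [6], and a $\pm1$ signal, the window grows from $N^{-1/3}$ to $N^{-1/8}$. Low-degree polynomials fail beyond it.

For orthogonally invariant noise, Barbier, Camilli, Mondelli and Xu [7] predicted the Bayes error by the replica method, and Dudeja, Liu and Ma [8] found the optimal message-passing algorithm. We know of no earlier form of Eq. (1). Its closest relative is the third-moment criterion for first-order transitions in Wigner noise [5]. Aizenman, Shamis and Warzel [9] analyzed how a rank-one state hybridizes with the tail of a diagonal random spectrum.

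Finding a non-Gaussian vector in a subspace is a well-studied problem. Its algorithmic threshold, at dimension $N^{2/s}$, is known from [10–12]; see also [13] for odd orders in a related model. We prove the version needed here. Our lower bounds use the second-moment [3,14] and low-degree [15] methods, applied to the eigenvectors conditionally on the whole spectrum.

## II. Spectral Theory of Signal Recovery

We observe the $N\times N$ matrix

$$M=A+\alpha vv^\top,\qquad \alpha>0 .$$

The noise $A$ is real symmetric and its law is invariant under orthogonal conjugation. Its empirical spectral measure converges weakly in probability to a compactly supported law $\rho$ with right edge $\lambda_+$. Put

$$g_N(z)=\frac1N\operatorname{Tr}(z-A)^{-1},\qquad g(z)=\int\frac{\rho(d\lambda)}{z-\lambda}.$$

We assume $g(\lambda_+)<\infty$, and write $\alpha_{\rm BBP}=1/g(\lambda_+)$ and $\Delta=\alpha_{\rm BBP}-\alpha$. The transition is *discontinuous* if $|g'(\lambda_+)|=\int(\lambda_+-\lambda)^{-2}\rho(d\lambda)$ is finite. The jump of the squared overlap is then [2,6]

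$$m^2=\frac1{\alpha_{\rm BBP}^2|g'(\lambda_+)|}.$$

We say that $\rho$ has *edge exponent* $a>1$ if, near $\lambda_+$, it has a density between two positive multiples of $(\lambda_+-\lambda)^{a-1}$.

The signal is $v=x/\|x\|$, or a fixed unit vector if $x=0$. The entries of $x$ are independent of $A$ and i.i.d. from a sub-Gaussian prior $P_x$ with mean $0$ and variance $1$. Let $\mathrm{He}_j$ be the monic Hermite polynomials. The *index* of a non-Gaussian prior is the least $s\ge1$ such that

$$\kappa:=\mathbb E\,\mathrm{He}_s(x_1)\neq0 .$$

It satisfies $3\le s<\infty$. Skewed priors have $s=3$, and the $\pm1$ prior has $s=4$.

An estimator is a unit vector $\hat v(M)$. It may be randomized and may depend on $\rho$, $\alpha$ and $P_x$. *Recovery is possible* if some estimator has $(\hat v\cdot v)^2\ge c>0$ with probability tending to one (w.h.p.). It is *impossible* if $\mathbb E(\hat v\cdot v)^2\to0$ for every estimator. Constants $c,C$ do not depend on $N$, and $Z$ is a standard normal variable.

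### A. The spectral measure of the signal

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $M$, let $U$ be its eigenvector matrix, and set $w=U^\top v$. Define

$$\nu_N=\sum_iw_i^2\delta_{\mu_i},\qquad h(z)=v^\top(z-A)^{-1}v .$$

By the Sherman–Morrison formula, $\nu_N$ has Stieltjes transform $h/(1-\alpha h)$. For $z=E-i\eta$ with $\eta>0$, this gives

$$W_N(z):=\int\frac{\eta^2\,\nu_N(d\mu)}{(E-\mu)^2+\eta^2}=\frac{\eta\operatorname{Im}h}{|1-\alpha h|^2}.\tag{2}$$

In the eigenbasis of $A$, the vector $v$ is uniform on the sphere. Hence

$$\mathbb E\big[|h-g_N|^2\,\big|\operatorname{spec}A\big]\le\frac{2\operatorname{Im}g_N}{N\eta}.\tag{3}$$

For fixed $\alpha$, it follows that $\nu_N$ converges weakly in probability to the probability measure $\nu_\alpha$ with Stieltjes transform $g/(1-\alpha g)$. The map $\alpha\mapsto\nu_\alpha$ is weakly continuous, even at a discontinuous transition.

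### B. Extracting the signal from a subspace

The *weight* of a subspace $V$ is the squared norm of the projection of $v$ on $V$. Call a random subspace *isotropic* if, given $x$, its law is invariant under the orthogonal maps fixing $v$. The spectral subspace of $M$ for a deterministic interval $I$ is isotropic and has weight $\nu_N(I)$.

**Proposition 1.** *Let $P_x$ have index $s$ and let $0<\epsilon<2/s$. There is $c_1=c_1(P_x,\epsilon)>0$ such that the following holds for every fixed $p\in(0,1)$. Let $V$ be isotropic. Suppose that w.h.p. its weight is at least $p$ and*

$$\text{(a)}\ \ \dim V\le c_1p^sN,\qquad\text{or}\qquad\text{(b)}\ \ \dim V\le N^{2/s-\epsilon}.$$

*Then one can compute from $V$ a unit vector with $(\hat v\cdot v)^2\ge(1-\epsilon)p$ w.h.p. In case (b), this takes polynomial time.*

The proof is in Appendix A. In case (a), the best direction in $V$ has a non-Gaussianity of order $p^{s/2}$. It must stand out from spurious directions, which reach $\sqrt{\dim V/N}$.

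## III. The Edge Criterion

### A. Recovery below the threshold

**Theorem 1.** *Let $P_x$ be non-Gaussian, with index $s$. Suppose that the transition is discontinuous, or that $\rho$ has edge exponent $a>2s/(s+1)$. Then there is $\Delta_0>0$ such that recovery is possible for every fixed $\Delta\in[0,\Delta_0]$.*

*In the discontinuous case, for any $\epsilon>0$, one can choose $\Delta_0$ so that $(\hat v\cdot v)^2\ge m^2-\epsilon$ w.h.p.*

*Proof.* Let $\nu=\nu_{\alpha_{\rm BBP}}$. We first find open intervals $I\ni\lambda_+$ for which $\rho(\bar I)/\nu(I)^s$ is arbitrarily small. Put $z=\lambda_+-i\eta$ and $u=\lambda_+-\lambda$. Then

$$g(z)-g(\lambda_+)=i\eta\int\frac{d\rho}{u(u-i\eta)},\qquad 
W(\eta):=\int\frac{\eta^2\,d\nu}{u^2+\eta^2}=\frac{\eta\operatorname{Im}g(z)}{\alpha_{\rm BBP}^2|g(z)-g(\lambda_+)|^2}.$$

In the discontinuous case, the first integral tends to $|g'(\lambda_+)|$ as $\eta\to0$, by dominated convergence. Thus $\nu(\{\lambda_+\})=\lim W(\eta)=m^2$, whereas $\rho(\{\lambda_+\})=0$. Every short enough interval works, and has $\nu(I)\ge m^2$.

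It remains to treat $a\le2$. Put $J(\eta)=\eta^{a-2}$ if $a<2$, and $J(\eta)=\log(1/\eta)$ if $a=2$. Splitting the integral at $u=\eta$ shows that $\operatorname{Im}g(z)$ and $|g(z)-g(\lambda_+)|$ are both of order $\eta J(\eta)$. So $W(\eta)\asymp1/J(\eta)$.

Take $I=(\lambda_+-K\eta,\lambda_++K\eta)$. Outside $I$, the integrand of $W(\eta)$ is at most $2K^{-2}$ times that of $W(K\eta)$. For a large fixed $K$ and all small $\eta$, we obtain

$$\nu(I)\ge W(\eta)-2K^{-2}W(K\eta)\ge\frac c{J(\eta)},\qquad \rho(\bar I)\le C\eta^a .$$

Now $\eta^aJ(\eta)^s\to0$ when $a>s(2-a)$, which is Eq. (1).

In either case, fix $I$ such that $\rho(\bar I)<c_1p^s$, where $p=(1-\epsilon)\nu(I)$. Since $I$ is open, weak continuity gives $\nu_\alpha(I)>p$ for all $\alpha$ near $\alpha_{\rm BBP}$. The spectral subspace for $I$ then has weight at least $p$ w.h.p. By interlacing, its dimension is at most $c_1p^sN$ w.h.p. Proposition 1(a) gives a squared overlap of at least $(1-\epsilon)^2\nu(I)$, and $\epsilon$ is arbitrary. ∎

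### B. Sharpness of the criterion

A converse needs assumptions away from the edge, since other parts of the spectrum can reveal the signal. For example, if $A\succeq0$ has a large kernel, then $v$ lies exactly in the low-dimensional range of $M$. We use the following *quantile ensembles*, which realize every exponent $a>1$. Let

$$\rho(\lambda)=\rho_0(\lambda)(\lambda-\lambda_-)^{1/2}(\lambda_+-\lambda)^{a-1}\quad\text{on }[\lambda_-,\lambda_+],\tag{4}$$

with $\rho_0$ smooth and positive on this closed interval. The matrix $A$ has Haar eigenvectors, and its eigenvalues are defined by $\rho([\lambda_j,\lambda_+])=(j-\frac12)/N$.

For $0<t<1$, let $P_x^{(t)}$ be the law of $\sqrt t\,x_1+\sqrt{1-t}\,Z$, with $Z$ independent of $x_1$. Its $j$th Hermite moment is $t^{j/2}$ times that of $P_x$, so the index is unchanged.

**Theorem 2.** *Consider a quantile ensemble.*

*(i) For the Gaussian prior, recovery is impossible at every fixed $\alpha<\alpha_{\rm BBP}$.*

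*(ii) Let $P_x$ have index $s$ and let $a\le2s/(s+1)$. There is $t_0>0$ such that, for each prior $P_x^{(t)}$ with $t\le t_0$, recovery is impossible at every fixed $\alpha<\alpha_{\rm BBP}$.*

The proof is in Appendix B.

Priors of every index $s\ge3$ exist: add to the Gaussian density, on $[-1,1]$, a small multiple of the Legendre polynomial of degree $s$. For the quantile ensembles, we therefore have two equivalences:

- Every prior of index $s$ can be recovered strictly below $\alpha_{\rm BBP}$ if and only if $a>2s/(s+1)$.
- Every non-Gaussian prior can be recovered strictly below $\alpha_{\rm BBP}$ if and only if $a\ge2$.

## IV. The Reweighted Wishart and Deformed GOE Ensembles

The reweighted Wishart noise of [6] is

$$A=\frac1T\sum_{\mu=1}^Tf_\mu\,\xi^\mu(\xi^\mu)^\top,\qquad N/T=q .$$

The $\xi^\mu$ are standard Gaussian vectors, and the weights are i.i.d. with density $P_f(f)=a(1-f)^{a-1}$ on $[0,1]$. This ensemble is orthogonally invariant. Its discontinuous phase, where the edge exponent equals $a$, is $a>2$ and $q>2/((a-1)(a-2))$ [6]; see also [16]. Theorem 1 applies throughout this phase, and so does Theorem 3(i) below.

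The deformed GOE of [6] is not orthogonally invariant, and an observer can remove its disorder by deleting the diagonal. Theorem 1 covers it once the noise is conjugated by an unknown Haar rotation.

## V. Finite-Size Scaling Theory of Efficient Recovery

We now take $a>2$ and let $\Delta$ depend on $N$. The algorithm needs a weak local law:

**(L)** For every deterministic sequence $z=E-i\eta$ with $\eta\to0$, $N\eta^2\to\infty$ and $|E-\lambda_+|^{a-1}\le\eta$, we have $(g_N(z)-g(z))/\eta\to0$ in probability.

The following estimate is used repeatedly. Let $r=|E-\lambda_+|$ be small and $u=\lambda_+-\lambda$. Then

$$|z-\lambda|\ge\frac u2\ \text{ for }u\ge2r,\qquad \int_{u<2r}\frac{d\rho}{|z-\lambda|^2}\le\frac{Cr^{a-1}}\eta .\tag{5}$$

In particular, $\operatorname{Im}g(z)\le C\eta$ if $r^{a-1}\le\eta$.

Condition (L) holds for i.i.d. eigenvalues, because $\mathbb E|g_N-g|^2\le\operatorname{Im}g/(N\eta)\le C/N$. It holds for the quantile ensembles, because $|g_N-g|\le\pi/(N\eta)$. Appendix D proves it for the reweighted Wishart ensemble in its discontinuous phase.

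**Theorem 3.** *Let $\rho$ have edge exponent $a>2$, let $P_x$ have index $s$, and put*

$$\boxed{\,\theta=\frac{s-2}{2s(a-1)}\,}$$

*(i) Assume (L) and fix $\epsilon>0$. If $0\le\Delta\le N^{-\theta-\epsilon}$, a polynomial-time algorithm achieves $(\hat v\cdot v)^2\ge m^2-\epsilon$ w.h.p. Besides $M$ and $s$, it is given an interval that depends only on the model parameters and on $\epsilon$.*

*(ii) Consider a quantile ensemble, and give the columns of $U$ independent uniform signs. Let $0<\Delta\le\alpha_{\rm BBP}/2$ and*

$$D\le N\Delta^{1/\theta}/\log^{13}N .$$

*W.h.p. over the spectrum $\mu$, the following holds uniformly over all polynomials $F(U)$ of degree at most $D$, whose coefficients may depend arbitrarily on $\mu$:*

$$\big|\mathbb E_{P_x}[F\mid\mu]-\mathbb E_0[F\mid\mu]\big|\le o(1)\sqrt{\operatorname{Var}_0[F\mid\mu]} .$$

*The subscript $0$ denotes the Gaussian prior. Under it, $\mu$ has the same law and $U$ is Haar distributed.*

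Thus, once $\Delta\ge N^{-\theta+\epsilon}$, even polynomials whose degree is a small power of $N$ cannot see the non-Gaussianity of the signal. At fixed $\Delta$, nearly linear degree is required. Part (ii) is proved in Appendix C.

*Proof of (i).* Decrease $\epsilon$ so that $(a-1)\epsilon<1/s$. Put

$$\delta=N^{-\theta-\epsilon},\qquad\eta=\delta^{a-1}\log N .$$

Then $\eta=o(\delta)$ and $N\eta^2=N^{2/s-2(a-1)\epsilon}\log^2N\to\infty$.

Fix a large $K$, and let $z=E-i\eta$ with $|E-\lambda_+|\le K\delta$. By Eq. (5) and dominated convergence, $(z-\lambda)^{-1}\to u^{-1}$ in $L^2(\rho)$, uniformly in $E$. Therefore

$$\operatorname{Im}g(z)=\eta\big(|g'(\lambda_+)|+o(1)\big),\qquad g(z)-g(\lambda_+)=(\lambda_+-z)\big(|g'(\lambda_+)|+o(1)\big).$$

So $\operatorname{Re}g(z)-1/\alpha$ is negative at $E=\lambda_++\delta$ and positive at $E=\lambda_+-K\delta$. Choose $E$ where it vanishes. At this point, $1-\alpha g=-i\alpha\operatorname{Im}g$.

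By (L) and Eq. (3), $(h(z)-g(z))/\eta\to0$ in probability. Equation (2) then gives $W_N(z)\to m^2$ in probability.

Let $I=[E-\eta\log N,\,E+\eta\log N]$. Its weight satisfies $\nu_N(I)\ge W_N(z)-\log^{-2}N$. By interlacing, the number of eigenvalues of $M$ in $I$ is at most

$$1+(1+\log^2N)\,N\eta\operatorname{Im}g_N(z)\le CN\eta^2\log^2N\le N^{2/s-\epsilon}$$

w.h.p. Apply Proposition 1(b), with $p$ close enough to $m^2$ and with a smaller $\epsilon$. ∎

The algorithm works where no individual eigenvector does. In the quantile ensembles, Eq. (C1) below gives $\max_iw_i^2\to0$ at $\Delta=N^{-\theta-\epsilon}$, for small $\epsilon$.

## VI. Discussion and Conclusions

At a discontinuous BBP transition, the overlap of the leading eigenvector falls from $m^2$ to zero. For a non-Gaussian signal, the information is still present. It can be extracted efficiently down to $\Delta\approx N^{-\theta}$, and by exhaustive search down to a constant $\Delta_0$. Between these scales, low-degree methods fail. The BBP point therefore behaves as the spinodal of a first-order transition, however weak the non-Gaussianity.

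The criterion (1) compares two powers. For $a<2$, a window of width $\eta$ at the critical edge contains a fraction $\eta^a$ of the eigenvectors, which sets the entropy of the search. It carries a weight $\eta^{2-a}$, which supplies $\eta^{s(2-a)}$ units of information per coordinate. For $a=3/2$ and $s=3$ the powers coincide. This explains why the size of the third moment matters in Wigner noise [5].

The results have three limitations. First, we have not located the information-theoretic threshold when it lies below $\alpha_{\rm BBP}$. Second, the lower bounds are proved for the quantile ensembles only. Third, Theorem 3(ii) concerns polynomial tests. It is the customary evidence for computational hardness [15], but it does not cover all algorithms, and such evidence has known exceptions [17]. It would also be interesting to find an analogue of Eq. (1) for the neural-network Hessians discussed in [6], where the weights depend on the signal.

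## Appendix A: Extraction of the Signal from an Isotropic Subspace

We prove Proposition 1. Set $k=\lfloor c_1p^sN\rfloor$ in case (a) and $k=\lfloor N^{2/s-\epsilon}\rfloor$ in case (b). A procedure *fails* if $(\hat v\cdot v)^2<(1-\epsilon)p$.

Since $\mathrm{He}_j(x_1)=\mathbb E_Z(x_1+iZ)^j$, sub-Gaussianity gives

$$|\mathbb E\,\mathrm{He}_j(x_1)|\le C^j\sqrt{j!}\,.\tag{A1}$$

### 1. Reduction to a planted subspace

Let $\gamma_1,\dots,\gamma_k$ be independent standard Gaussian vectors. Define $\phi_0\in(0,\pi/2)$ by $\cos^2\phi_0=(1-\epsilon/2)p$. For $0\le\phi\le\phi_0$, put

$$y=x\cos\phi+\gamma_1\sin\phi,\qquad V_\phi=\operatorname{span}(y,\gamma_2,\dots,\gamma_k).$$

*It suffices to find a procedure that, applied to $V_\phi$, fails with probability at most $N^{-2}$ for every such $\phi$.*

Indeed, the orthogonal maps fixing $v$ act transitively on the $k$-planes of given weight $t$. So, conditionally on $x$ and $t$, the failure probability is the same function $F(x,t)$ for all isotropic $k$-planes.

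Jointly with $x$, the weight of $V_\phi$ has the law of

$$t(\phi)=B+(1-B)\frac{(y\cdot v)^2}{\|y\|^2},\qquad B\sim\operatorname{Beta}\Big(\frac{k-1}2,\frac{N-k}2\Big),$$

with $B$ independent of $(x,\gamma_1)$. Call $x$ typical if $|\|x\|^2/N-1|\le N^{-1/4}$. Fix a typical $x$. With probability at least $1/2$, we have $B\le4k/N$, the function $t(\phi)$ is $C$-Lipschitz, and

$$t(0)=1,\qquad t(\phi_0)\le p_1:=(1-\epsilon/4)p ,$$

provided $c_1$ is small. On this event, a change of variables gives $\int_{p_1}^1F(x,t)\,dt\le C\int_0^{\phi_0}F(x,t(\phi))\,d\phi$. Taking expectations,

$$\mathbb E\Big[\mathbf 1_{x\text{ typical}}\int_{p_1}^1F(x,t)\,dt\Big]\le CN^{-2}.$$

Now take the given subspace $V$, replacing it by $\{0\}$ if $\dim V>k$. Add Gaussian vectors until the dimension is $k+2$, and then pass to a uniformly random $k$-dimensional subspace. The result is isotropic. The first step cannot decrease the weight. The second multiplies it by an independent $\operatorname{Beta}(k/2,1)$ variable, which tends to $1$ and has density at most $k/2$.

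Condition on $x$ and on an initial weight of at least $p$. The final weight then has density at most $k/(2p)$, and it exceeds $p_1$ w.h.p. The total failure probability is therefore $o(1)+O(kN^{-2})=o(1)$.

### 2. A Gaussian basis

Let $Q$ be an $N\times k$ orthonormal basis of $V_\phi$. Draw an independent $k\times k$ matrix $R$ with density proportional to

$$|\det R|^{N-k-1}e^{-\|R\|_F^2/2}.$$

Concretely, $R=O(\Gamma^\top\Gamma)^{1/2}$, with $O$ Haar and $\Gamma$ an $(N-1)\times k$ standard Gaussian matrix. Put $X=QR$ and $\hat y=y/\|y\|$. We claim that, given $(x,y)$,

$$X\overset{d}{=}\xi e^\top+G(I-ee^\top),\qquad\xi=r\hat y .\tag{A2}$$

Here $r^2\sim\chi^2_{N-k}$, the unit vector $e\in\mathbb R^k$ is uniform, $G$ is standard Gaussian, and the three are independent.

Both constructions depend only on $\hat y$ and commute with rotations of $\mathbb R^N$. It is therefore enough to compare the joint laws of $(X,\hat y)$ when $\hat y$ is uniform. Since $R$ is left invariant, we may take $Q$ to be a uniformly random basis. Then $Q$ and $Q^\top\hat y$ are uniform and independent.

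Let $e$ be the direction of $R^{-1}Q^\top\hat y$, so that $\hat y=Xe/\|Xe\|$. Given $(Q,R)$, it has density $|\det R|\,\|Re\|^{-k}$ relative to the uniform law. A standard Gaussian $N\times k$ matrix has the form $QR$ with determinant exponent $N-k$. Hence $(X,e)$ has density proportional to $\|Xe\|^{-k}$ relative to an independent Gaussian matrix and uniform vector. This factor only changes the law of $\|Xe\|^2$ from $\chi^2_N$ to $\chi^2_{N-k}$, which proves Eq. (A2).

In the rest of this appendix, estimates hold with probability $1-O(N^{-3})$, uniformly in $\phi$. We have $\xi=\sigma y$ with $\sigma^2=1-k/N+o(1)$. Also,

$$\|X\|\le4\sqrt N,\qquad\|G^\top v\|\le2\sqrt k,\qquad v\cdot y=\sqrt N(\cos\phi+o(1)).$$

Suppose that we find a unit vector $b$ with $|b\cdot e|\ge1-\epsilon'$. Then $\hat v=Xb/\|Xb\|$ satisfies

$$|\hat v\cdot v|\ge\frac{(1-\epsilon')\sigma\cos\phi-2\sqrt{k/N}}{\sigma+4\sqrt{2\epsilon'}}-o(1).$$

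This exceeds $\sqrt{(1-\epsilon)p}$ if $\epsilon'$ and $c_1$ are small in terms of $\epsilon$. It remains to find $b$.

### 3. Exhaustive search

In case (a), let $b$ maximize $|S(b)|$ over the unit sphere, where

$$S(b)=\frac1N\sum_{j=1}^N\exp\big(i\omega(Xb)_j\big)-\exp(-\omega^2/2).$$

Replacing $\xi$ by $y$ changes $S$ by at most $Ck/N+o(1)$, uniformly in $b$. After this replacement, the rows are i.i.d. given $e$ and have identity covariance. The mean of $S(b)$ is then $\bar S((b\cdot e)\cos\phi)$, where

$$\bar S(t)=\exp(-\omega^2/2)\sum_{j\ge s}\frac{(i\omega t)^j}{j!}\,\mathbb E\,\mathrm{He}_j(x_1).$$

By Eq. (A1), we can fix $\omega>0$ so small that $|\bar S(t)|$ lies within a factor $1\pm\epsilon'/4$ of $\beta|t|^s$ for all $|t|\le1$. Here $\beta>0$ depends only on $P_x$ and $\epsilon'$.

Symmetrization and contraction bound the expected supremum of the deviation of $S$ from its mean by $C\sqrt{k/N}$. The bounded differences inequality concentrates this supremum within $N^{-1/4}$. Comparing the maximizer with $e$, and using $\cos^2\phi\ge p/2$, we get

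$$(1+\epsilon'/4)\,|b\cdot e|^s\ge1-\epsilon'/4-C\sqrt{k/(Np^s)}-o(1).$$

For small $c_1$, this gives $|b\cdot e|\ge1-\epsilon'$.

### 4. A polynomial-time algorithm

In case (b) we use tensor unfolding, as in [18], with independent batches. Split the rows $X_i$ into $2L$ batches of size $\lfloor N/2L\rfloor$, where $L$ is a constant. Define the Hermite tensor $\mathsf H(X_i)=\mathbb E_\gamma(X_i+\sqrt{-1}\,\gamma)^{\otimes s}$, with $\gamma$ standard Gaussian in $\mathbb R^k$. Let $T_j$ be its average over batch $j$, viewed as a $k\times k^{s-1}$ matrix. Output the top left singular vector $b$ of

$$T_1T_2^\top T_3T_4^\top\cdots T_{2L-1}T_{2L}^\top .$$

Condition on $(\xi,e)$. The $T_j$ are independent, with mean $\kappa_j\,e\,(e^{\otimes(s-1)})^\top$, where $\kappa_j$ is the batch average of $\mathrm{He}_s(\xi_i)$. We have $\kappa_j=\kappa\cos^s\phi+o(1)$, so $|\kappa_j|\ge c$. We also have $\sum_i\xi_i^{2s}\le CN$.

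In an orthonormal basis starting with $e$, the entries of $\mathsf H(X_i)$ are products of Hermite polynomials of total degree $s$. Two entries are orthogonal unless their indices agree up to permutation. The covariance of $\mathsf H(X_i)$ thus has operator norm at most $C(1+\xi_i^{2s})$. Consequently

$$T_j/\kappa_j=e\,(e^{\otimes(s-1)})^\top+\Xi_j,$$

where the $\Xi_j$ are independent and centered, with covariance at most $C/N$ times the identity.

Let $\Pi$ be the product above, divided by $\prod_j\kappa_j$. Expand it into words in signal factors and noise factors. The word without noise is $ee^\top$. The mean squared Frobenius norm of any other word is monotone in the covariance of each $\Xi_j$. We may therefore bound it by taking i.i.d. entries of variance $C/N$.

The result factorizes over maximal runs of noise factors. A run of length $n$ contributes $(C/N)^n$ times the dimensions of those of its indices that touch no signal factor. These dimensions alternate between $k$ and $k^{s-1}$. An interior run has $n-1$ such indices. A run reaching exactly one end has $n$, the outermost of dimension $k$. In both cases their product is at most $k^{sn/2}$. The word consisting entirely of noise has one additional factor $k$. Hence

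$$\mathbb E\|\Pi-ee^\top\|_F^2\le C(\tau+k\tau^{2L}),\qquad\tau=k^{s/2}/N\le N^{-s\epsilon/2}.$$

Choose $L$ so that $k\tau^{2L}\le\tau$. The squared norm is a polynomial of bounded degree in $G$, so its $L^n$ norms are comparable to its mean, by Gaussian hypercontractivity. Markov's inequality with a high moment gives $\|\Pi-ee^\top\|_F^2\le\sqrt\tau$ with probability $1-O(N^{-3})$. Then $|b\cdot e|\to1$. ∎

## Appendix B: Impossibility of Recovery in the Quantile Ensembles

We prove Theorem 2.

### 1. The law of the eigenvectors

The density (4) is Hölder continuous on $\mathbb R$. So $g$ extends to a bounded continuous function on the closed lower half-plane, with $\operatorname{Im}g=\pi\rho$ on the axis. For $\alpha<\alpha_{\rm BBP}$, the function $1-\alpha g$ has no zero. Indeed, $g\le g(\lambda_+)$ on $[\lambda_+,\infty)$, $g<0$ on $(-\infty,\lambda_-]$, and $\operatorname{Im}g>0$ elsewhere. Thus $\nu_\alpha$ has density $\rho/|1-\alpha g|^2$.

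The $\mu_i$ are almost surely distinct. They determine the $w_i^2$, because

$$1+\alpha\sum_i\frac{w_i^2}{z-\mu_i}=\prod_j\frac{z-\lambda_j}{z-\mu_j}.$$

Give the columns of $U$ independent uniform signs. By orthogonal invariance, $(\mu,w)$ is independent of $v$, and its law does not depend on the prior. Given $\mu$, the signs of the $w_i$ are independent and uniform. Given $(\mu,w,v)$, the matrix $U$ is uniform on $\{U:Uw=v\}$, since the stabilizer of $v$ acts transitively on this set.

In particular, suppose that $v$ has density $f$ relative to the uniform law on the sphere. Then, given $(\mu,w)$, the matrix $U$ has density $f(Uw)$ relative to Haar measure.

Let $v'=Uw'$ be an independent sample from the posterior. For every estimator,

$$\mathbb E(\hat v\cdot v)^2\le\mathbb E\big\|\mathbb E[vv^\top\mid\mu,U]\big\|_F\le\big(\mathbb E(w\cdot w')^2\big)^{1/2}.\tag{B1}$$

For the Gaussian prior, $f=1$ and the signs of $w$ and $w'$ are independent. Then $\mathbb E(w\cdot w')^2=\mathbb E\sum_iw_i^4\le\mathbb E\max_iw_i^2$. This tends to zero because $\nu_\alpha$ has no atoms, which proves (i).

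### 2. The entropic cost of an overlap

Assume now $a\le2s/(s+1)$. Let $\mathcal R=\sum_i\varepsilon_iw_i^2$, with independent uniform signs $\varepsilon_i$. This is the overlap of two independent copies of $w$, given $\mu$. We show that, for each fixed $r\in(0,1]$, w.h.p. over $\mu$,

$$\mathbb P(|\mathcal R|\ge r\mid\mu)\le2\exp(-c_0Nr^s),\tag{B2}$$

with $c_0>0$ independent of $r$ and $\alpha$.

Let $\tau(\lambda)$ be the smaller of the $\rho$-masses on the two sides of $\lambda$. Both $1-1/a$ and $1/3$ are at most $(s-1)/(2s)$. Equation (4) therefore gives

$$\rho(\lambda)\ge c\,\tau(\lambda)^{(s-1)/(2s)}.\tag{B3}$$

Every nonzero complex number $h$ satisfies

$$|1-\alpha h|=|h|\,|h^{-1}-\alpha|\ge|\operatorname{Im}h|/|h|.\tag{B4}$$

So $\nu_\alpha$ has density at most $C/\rho$, uniformly in $\alpha$. Fix a small $\tau_0>0$, and call $i$ *outer* if $\tau(\lambda_i)<\tau_0$ and *inner* otherwise. By interlacing, weak convergence and Eq. (B3), w.h.p.

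$$\sum_{i\text{ outer}}w_i^2\le C\int_0^{2\tau_0}\tau^{-1+1/s}\,d\tau\le C_1\tau_0^{1/s}.\tag{B5}$$

Write the coordinates of $v$ in the eigenbasis of $A$ as $\zeta_j/\|\zeta\|$, with $\zeta$ standard Gaussian. For inner $i$, put

$$\eta_i=\lambda_{i-1}-\lambda_{i+19},\qquad z_i=\lambda_i-\sqrt{-1}\,\eta_i,\qquad S_i=\sum_{j=i}^{i+19}\zeta_j^2 .$$

For large $N$ we have $c\le N\eta_i\le C/\rho(\lambda_i)$. Also $|\mu_i-\lambda_i|\le\eta_i$ and $\operatorname{Im}h(z_i)\ge S_i/(2\eta_i\|\zeta\|^2)$. Equations (2) and (B4) give

$$w_i^2\le2W_N(z_i)\le\frac{2\eta_i|h(z_i)|^2}{\operatorname{Im}h(z_i)} .$$

Moreover, $|g_N(z_i)|\le|g(z_i)|+\pi/(N\eta_i)\le C$. On the event $N/2\le\|\zeta\|^2\le2N$, it follows that

$$N^2w_i^4\le\frac{C}{\rho(\lambda_i)^4}\,\frac{1+|H_i|^4}{S_i^2},\qquad H_i=\frac1N\sum_j\frac{\zeta_j^2-1}{z_i-\lambda_j}.$$

Since $\rho$ is bounded, the $j$th coefficient of $H_i$ is at most $C/(1+|i-j|)$ in modulus. So every moment of $H_i$ is bounded, and the part with $|i-j|>\sqrt N$ tends to zero in every $L^n$. Since $\mathbb ES_i^{-8}<\infty$, discarding this part changes $(1+|H_i|^4)/S_i^2$ by $o(1)$ in $L^1$.

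The truncated variables have bounded second moments, and are independent at distance greater than $2\sqrt N$. Chebyshev's inequality and Eq. (B3) give, w.h.p.,

$$N\sum_{i\text{ inner}}w_i^4\le C\int_{\tau_0}^1\tau^{-2+2/s}\,d\tau\le C\tau_0^{-1+2/s}.\tag{B6}$$

The constants in Eqs. (B5) and (B6) do not depend on $\tau_0$ or $\alpha$. Enlarge $C_1$ if necessary and choose $\tau_0$ by $C_1\tau_0^{1/s}=r/2$. Hoeffding's inequality for the inner indices bounds the probability in Eq. (B2) by $2\exp(-cNr^2\tau_0^{1-2/s})$. This proves Eq. (B2).

### 3. The likelihood gain of an overlap

By Eq. (A1), there is $r_0\in(0,1)$ such that

$$\Phi(r):=\sum_{j\ge0}\frac{(\mathbb E\,\mathrm{He}_j(x_1))^2}{j!}\,r^j\le\exp(C_2|r|^s)\qquad(|r|\le r_0),\tag{B7}$$

where $x_1\sim P_x$. Take the prior $P_x^{(t)}$ with $t\le r_0$. Let $\ell$ be the density of its $N$-fold product relative to the standard Gaussian law. For standard Gaussian vectors $y,y'$ with correlation $r$, the Hermite expansion gives

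$$\mathbb E\,\ell(y)\ell(y')=\Phi(tr)^N .$$

We also have the regularity bound $\|\nabla\log\ell(y)\|\le C(\sqrt N+\|y\|)$, as in [19]. To see it, let $\varphi_t$ be the density of $y_1=\sqrt t\,x_1+\sqrt{1-t}\,Z$. Its logarithmic derivative is $-\mathbb E[Z\mid y_1]/\sqrt{1-t}$. Further, $\mathbb E[e^{Z^2/2}\mid y_1]=C/\varphi_t(y_1)\le Ce^{Cy_1^2}$. Jensen's inequality gives the bound.

Condition the signal on $|\|x\|-\sqrt N|\le N^{1/4}$. This changes the model by $o(1)$ in total variation. Let $f$ be the resulting density of $v$. Up to a factor $1+o(1)$, the value $f(u)$ is an average of $\ell$ over multiples of $u$ within distance $N^{1/4}$ of $\sqrt Nu$. Hence

$$f(u)\le e^{o(N)}\ell(y)\quad\text{whenever}\quad\|y-\sqrt Nu\|\le N^{1/4}.$$

Let $\gamma_1,\gamma_2$ be independent standard Gaussian vectors. Their Gram–Schmidt frame $(u_1,u_2)$ is independent of their Gram matrix. Put

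$$y=\gamma_1,\quad y'=r\gamma_1+\sqrt{1-r^2}\,\gamma_2,\qquad u=u_1,\quad u'=ru_1+\sqrt{1-r^2}\,u_2 .$$

Consider the event that $\|y-\sqrt Nu\|$ and $\|y'-\sqrt Nu'\|$ are both at most $N^{1/4}$. It depends only on the Gram matrix, and has probability $1-o(1)$. Therefore, uniformly in $r\in[-1,1]$,

$$\Psi(r):=\mathbb Ef(u)f(u')\le e^{o(N)}\Phi(tr)^N\le\exp\big(C_2Nt^s|r|^s+o(N)\big).\tag{B8}$$

### 4. Conclusion

Fix $r>0$ and condition on $\mu$. The density of $U$ is $\Lambda(U)=\mathbb E_wf(Uw)$. The event $\Lambda<1/N$ has probability at most $1/N$.

For a posterior sample $w'$, the triple $(w,w',U)$ has density $f(Uw)f(Uw')/\Lambda(U)$ relative to independent signs and Haar measure. Thus

$$\mathbb P(|w\cdot w'|\ge r\mid\mu)\le\frac1N+N\,\mathbb E\big[\Psi(\mathcal R)\mathbf 1_{|\mathcal R|\ge r}\mid\mu\big].$$

Split $[r,1]$ into finitely many dyadic intervals, and apply Eqs. (B2) and (B8) on each. If $C_2(2t)^s<c_0$, the right side tends to zero w.h.p. This condition involves neither $r$ nor $\alpha$. Equation (B1) now proves (ii). ∎

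## Appendix C: The Low-Degree Bound

We prove Theorem 3(ii), using the description of $(\mu,w,U)$ in Appendix B.1.

### 1. No eigenvector carries a large weight

We claim that, w.h.p.,

$$\chi:=N\sum_iw_i^4\le N\max_iw_i^2\le C\Delta^{-2(a-1)}\log^4N .\tag{C1}$$

First, $|1-\alpha g|\ge c\Delta^{a-1}$ on the lower half-plane. By the maximum principle for $1/(1-\alpha g)$, it is enough to check this at real points $E$.

- Since $a>2$, the density has a Hölder derivative near $\lambda_+$, so $g$ is Lipschitz there. Also $1-\alpha g\ge\Delta/\alpha_{\rm BBP}$ on $[\lambda_+,\infty)$. Hence $|1-\alpha g|\ge c\Delta$ for $E\ge\lambda_+-c\Delta$.
- Near and below $\lambda_-$, we have $\operatorname{Re}g<0$.
- At all other points, $|1-\alpha g|\ge\alpha\pi\rho(E)\ge c\Delta^{a-1}$.

Next, let $E$ range over a fixed bounded interval containing the spectrum of $M$. Define $z(E)=E-i\eta$ by $N\eta\operatorname{Im}g(z)=\log^4N$. The left side is continuous and increasing in $\eta$, and the solution lies in $[1/N,1]$ for large $N$.

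At such a point, $|g_N-g|\le\pi/(N\eta)=o(\operatorname{Im}g)$. With $\zeta$ as in Appendix B.2,

$$h-g_N=\frac1{\|\zeta\|^2}\sum_j(\zeta_j^2-1)\Big(\frac1{z-\lambda_j}-g_N\Big).$$

The squared moduli of the coefficients sum to at most $N\operatorname{Im}g_N/\eta$. By Bernstein's inequality, with probability $1-O(N^{-10})$,

$$|h-g_N|\le C\log N\sqrt{\operatorname{Im}g_N/(N\eta)}=o(\operatorname{Im}g).$$

In this region $h$ and $g$ are $N^2$-Lipschitz, and $\operatorname{Im}g\ge c/N$. A union bound over an $N^{-4}$-net therefore gives $|h-g|\le\frac12\operatorname{Im}g$ at all points $z(E)$, w.h.p. This implies $|1-\alpha h|\ge\frac12|1-\alpha g|$. Taking $E=\mu_i$ in Eq. (2),

$$w_i^2\le W_N(z(\mu_i))\le\frac{6\log^4N}{N|1-\alpha g|^2},$$

which proves Eq. (C1).

### 2. Harmonic components of the prior

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, with the $L^2$ norm of the uniform law. Define $f_j\in\mathcal H_j$ by $\mathbb E\psi(v)=\langle f_j,\psi\rangle$ for all $\psi\in\mathcal H_j$. We claim that, for even $j$ with $2\le j\le N$,

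$$\|f_j\|^2\le C^j(N/j)^{j/s}.\tag{C2}$$

Let $G(x)$ be a polynomial of degree at most $n$, where $1\le n\le3N$. Expand it in Hermite polynomials and apply Cauchy–Schwarz. For $0<r\le r_0$ this gives $(\mathbb EG)^2\le r^{-n}\Phi(r)^N\,\mathbb E_0G^2$. Choosing $r=r_0(n/3N)^{1/s}$ and using Eq. (B7), we get

$$(\mathbb EG)^2\le C^n(N/n)^{n/s}\,\mathbb E_0G^2 .\tag{C3}$$

Let $\psi\in\mathcal H_j$ have norm one, and extend it to a homogeneous polynomial. Put $Y=\|x\|^2/N-1$, so that $\psi(x/\sqrt N)=(1+Y)^{j/2}\psi(v)$. Under either prior, Bernstein's inequality gives $\mathbb E|Y|^n\le(Cj/N)^{n/2}$ for $n\le4j$. Taylor expansion of $(1+Y)^{-j/2}$ yields the identity

$$\psi(v)=\sum_{n<j}\binom{-j/2}{n}\,Y^n\,\psi(x/\sqrt N)+\psi(v)\,\mathrm{Rem}(Y).$$

Here $\mathrm{Rem}$ is a polynomial containing only powers between $j$ and $3j/2$. Its coefficients, like the binomial coefficients, are at most $C^j$ in modulus.

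The polynomial $Y^n\psi(x/\sqrt N)$ has degree $j+2n$. Its Gaussian second moment is $\mathbb E_0[(1+Y)^jY^{2n}]\le C^j(j/N)^n$. By Eq. (C3), its squared mean under $P_x$ is at most

$$C^j(N/j)^{(j+2n)/s-n}\le C^j(N/j)^{j/s}.$$

For the remainder, we have $\sup|\psi|^2\le\dim\mathcal H_j\le(CN/j)^j$ on the sphere, while $\mathbb E|\mathrm{Rem}(Y)|\le C^j(j/N)^{j/2}$. Its contribution to $\mathbb E\psi(v)$ is therefore at most $C^j$. This proves Eq. (C2).

### 3. Summation over degrees

Condition on $\mu$. For fixed $w$, the function $u\mapsto\mathbb E_{\rm Haar}[F(U)\mid Uw=u]$ has no component in $\mathcal H_j$ for $j>D$. Indeed, the map sending $F$ to this component commutes with rotations, so its image is $0$ or all of $\mathcal H_j$. Under rotations of a fixed plane, polynomials of degree $D$ contain only frequencies up to $D$. But $\mathcal H_j$ contains $\operatorname{Re}(u_1+iu_2)^j$, which has frequency $j$.

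It follows that

$$\mathbb E_{P_x}F-\mathbb E_0F=\mathbb E_{\rm Haar}\Big[F(U)\sum_{j=1}^D\mathbb E_wf_j(Uw)\Big].$$

Let $L_j$ be the Gegenbauer polynomial for the sphere in $\mathbb R^N$, normalized by $L_j(1)=1$. The Funk–Hecke formula reads

$$\mathbb E_{\rm Haar}[f_j(Uw)f_n(Uw')]=\delta_{jn}\|f_j\|^2L_j(w\cdot w').$$

With $\mathcal R$ as in Appendix B.2, Cauchy–Schwarz gives

$$(\mathbb E_{P_x}F-\mathbb E_0F)^2\le\operatorname{Var}_0F\ \sum_{j=1}^D\|f_j\|^2\,\mathbb EL_j(\mathcal R).\tag{C4}$$

Odd terms vanish, because $\mathcal R$ is symmetric. Every $\mathbb EL_n(\mathcal R)$ is nonnegative, because $L_n(w\cdot w')$ is a positive definite kernel. The recurrence

$$(N-2+2n)\,r\,L_n(r)=(N-2+n)L_{n+1}(r)+nL_{n-1}(r)$$

shows that $r^j$ is a nonnegative combination of the $L_n$, in which $L_j$ has coefficient at least $2^{-j}$. For even $j$, Khintchine's inequality then gives

$$\mathbb EL_j(\mathcal R)\le2^j\,\mathbb E\mathcal R^j\le(4j\chi/N)^{j/2}.$$

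By Eq. (C2), the sum in Eq. (C4) is at most

$$\sum_{j\ge2\text{ even}}\big[C\chi\,(D/N)^{1-2/s}\big]^{j/2}.$$

Finally, $(1-2/s)/\theta=2(a-1)$ and $13(1-2/s)\ge13/3$. By Eq. (C1), the bracket is $O(\log^{-1/3}N)$, so the sum tends to zero. ∎

## Appendix D: Finite-$N$ Stieltjes Transform of Reweighted Wishart Matrices

We verify (L) for the ensemble of Sec. IV when its edge exponent is $a>2$. For $\operatorname{Im}Q>0$, define

$$\Theta(Q)=\mathbb E_f\frac{fQ}{1-fQ}.$$

For $\operatorname{Im}z<0$, the value $g(z)$ is the unique solution of $q(zg-1)=\Theta(qg)$ with $\operatorname{Im}g>0$ [20].

The function $\Theta$ is Lipschitz. For $|Q|\le1/2$ we have $|\Theta'|\le4$. Otherwise put $\omega=1/Q$ and integrate by parts:

$$\Theta'(Q)=-\omega^2\int_0^1\frac{(fP_f)'}{\omega-f}\,df .$$

Since $a>2$, the numerator, extended by zero, is Hölder continuous except for a jump at $0$. The integral is therefore $O(1+|\log|\omega||)$, and $\Theta'$ is bounded.

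Let $E-i\eta_N$ be a sequence as in (L). Consider $z=E-i\eta$ with $\eta_N\le\eta\le1$. By Eq. (5), $\int|z-\lambda|^{-2}d\rho\le C$. Hence $c\eta\le\operatorname{Im}g\le C\eta$ and $|g(z)-g(\lambda_+)|\le C|z-\lambda_+|$. In particular, $2c_2\le|g|\le C$ for some $c_2>0$. Write $\bar g=\mathbb Eg_N$. We prove that

$$|\bar g-g|\le c_2\eta\quad\Longrightarrow\quad\mathbb E|g_N-g|^2\le C/N .\tag{D1}$$

The hypothesis holds at $\eta=1$ for large $N$, and $N^{-1/2}=o(\eta_N)$. Continuity in $\eta$ then carries the conclusion down to $\eta_N$, which gives (L).

Let $\tilde G$ and $\tilde g_N$ be the resolvent and its normalized trace with the first sample removed. Put $\xi=\xi^1$ and $Q=\xi^\top\tilde G\xi/T$, which is independent of $f_1$. The Sherman–Morrison formula gives

$$q(z\bar g-1)=\mathbb E\,\Theta(Q),\qquad|g_N-\tilde g_N|\le\frac1{N\eta}\,\frac{f_1\operatorname{Im}Q}{|1-f_1Q|}\le\frac1{N\eta}.\tag{D2}$$

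Square the middle bound and average over $f_1\le1$. The Efron–Stein inequality yields

$$\operatorname{Var}g_N\le\frac C{N\eta^2}\,\mathbb E\big[\operatorname{Im}Q\ \operatorname{Im}\Theta(Q)\big].$$

Let $d^2=\mathbb E|Q-q\bar g|^2$, and assume the hypothesis of Eq. (D1). Then $\operatorname{Im}Q$ has $L^2$ norm at most $C\eta+d$. By Eq. (D2), $\operatorname{Im}\Theta(Q)$ has mean $O(\eta)$. Its standard deviation is at most $Cd$, because $\Theta$ is Lipschitz. Thus

$$\operatorname{Var}g_N\le\frac{C(\eta+d)^2}{N\eta^2}.$$

Given $\tilde G$, the Gaussian quadratic form $Q$ has mean $q\tilde g_N$ and variance at most $C\operatorname{Im}\tilde g_N/(N\eta)$. Also $\mathbb E\operatorname{Im}\tilde g_N\le C\eta$. Therefore

$$d^2\le\frac CN+\frac C{N^2\eta^2}+C\operatorname{Var}g_N\le\frac CN+\frac{Cd^2}{N\eta^2}.$$

Since $N\eta^2\to\infty$, both $d^2$ and $\operatorname{Var}g_N$ are $O(1/N)$.

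By Eq. (D2), $\bar g$ now solves the limiting equation at a point $z'=z+O(N^{-1/2})$. This point lies within $\eta/2$ of $z$, so uniqueness gives $\bar g=g(z')$. On the segment from $z$ to $z'$, we have $|g'|\le4\int|z-\lambda|^{-2}d\rho\le C$. Hence $|\bar g-g(z)|\le CN^{-1/2}$, which completes the proof of Eq. (D1). ∎
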